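# Secure Planning Under Nonnegative Fluent-Dependent Costs: Bounded Loop Programs and Power Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The planning language $\mathcal K^c$ does not let action costs depend on fluents, because under incomplete knowledge one plan would then have many costs. We study this extension for finite propositional domains, nonnegative costs, and secure (conformant) plans of unrestricted length. Suppose that costs depend on time at most periodically. We prove that every secure plan can be replaced by a secure program of nested loops that preserves all worst-case and best-case costs up to a factor $e^\varepsilon$. The size of the program is bounded in terms of $\varepsilon$ and the numbers of states and cost criteria alone. Consequently, in logarithmic scale, the set of all achievable cost vectors can be computed to any precision as a finite union of polyhedra, although exact comparisons are undecidable. Moreover, if the best guaranteed yield under a budget $B$ is finite and unbounded, it is asymptotic to $CB^\rho$ with computable $C$ and computable rational $\rho$. For costs that are polynomials in time with nonnegative coefficients, programs of size logarithmic in the plan length suffice and can be necessary. The results rest on an approximate Parikh theorem for nonnegative min-plus and max-plus matrices.

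## 1. Introduction

The language $\mathcal K^c$ of Eiter, Faber, Leone, Pfeifer, and Polleres (2003) combines plan quality with incomplete knowledge. One can ask for a cheapest *secure* plan, that is, a cheapest plan among those that succeed for every initial state and every outcome of the actions.

That work leaves two difficulties. First, optimality is defined for a fixed plan length, whereas trade-offs between cost and length concern plans of all lengths. Second, costs may not depend on fluents. Its authors name fluent-dependent costs, production and consumption, and simultaneous criteria as desirable extensions. They refrain from the first of these because different trajectories of one plan could have different costs.

The two difficulties interact. A plan now has a worst-case and a best-case value for each criterion. The former matters for expenses and the latter for guaranteed yields. Neither is a sum over the steps of the plan, so counting actions no longer describes what a plan achieves. It is even undecidable whether some secure plan has worst-case cost below its length (Proposition 5.5).

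We show that an arbitrarily small relative error restores a simple structure. Our contributions concern finite domains and nonnegative costs. In the first three, costs depend on time at most periodically.

- We prove a normal form. Every secure plan is matched, up to a factor $e^\varepsilon$ in all worst-case and best-case values at once, by a secure program of nested loops of bounded size. The bound is independent of the plan and of the numerical costs. The underlying theorem applies to arbitrary nonnegative min-plus and max-plus matrices.

- We show how to compute the set of all achievable cost vectors to any relative precision. The guarantee holds even when the coordinates have different orders of magnitude.

- We derive limit laws. Apart from degenerate cases, the best yield under a budget $B$ is asymptotic to $CB^\rho$. The optimal cost at plan length $l$ is likewise asymptotic to $Cl^\rho$ on each residue class of a fixed period. The exponents are rational, and exponents and constants are computable.

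- For costs that are polynomials in `time` with nonnegative coefficients, we show that size $O(\log l)$ suffices for plans of length $l$, and that this order is optimal.

These are structural and decidability results, and our bounds are very large.

Section 2 recalls secure planning, and Section 3 introduces fluent-dependent costs. Section 4 states the normal form, which Section 5 applies. Sections 6 and 7 discuss related work and open issues. The longer proofs are in the appendices.

## 2. Short Review of Secure Planning

We need only the transition semantics of the underlying language $\mathcal K$ (Eiter et al., 2004). The following problem is our running example.

**Problem 1 [Defective Die Problem]** *A press stamps parts with an exchangeable die. At most one die is defective, possibly the installed one, and the operator cannot recognize it. Changing the die costs 1. Stamping with the defective die also costs 1 and yields no part. How many parts can be guaranteed with budget $B$?*

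**States and transitions.** A ground planning domain with a goal determines a finite set $S$ of states, a set $S_0\subseteq S$ of legal initial states, and a set of goal states. It also determines a finite set of legal transitions $\langle s,A,s'\rangle$, where $A$ is a possibly empty set of actions.

**Plans.** Let $P=\langle A_1,\dots,A_l\rangle$, where $l=|P|\ge1$. A *trajectory* of $P$ is a sequence of legal transitions $\langle s_{j-1},A_j,s_j\rangle$, $1\le j\le l$, with $s_0\in S_0$. The plan $P$ is *secure* if $S_0\neq\emptyset$, every trajectory of a proper prefix (including the empty prefix) can be extended by the next action set, and every trajectory of $P$ ends in a goal state. We regard plans as words whose letters are action sets.

Problem 1 has the following encoding, with an empty goal. The fluent `pending` says that the defective die may still be to come.

```
fluents:    pending. bad.
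actions:    stamp. change.
initially:  caused pending if not bad.
            caused bad if not pending.
always:     executable stamp. executable change.
            caused pending if not bad after change, pending.
            caused bad if not pending after change, pending.
            caused pending after pending, not change.
            caused bad after bad, not change.
noConcurrency.
```

## 3. Fluent-Dependent Costs

### 3.1 Criteria and Measures

**Definition 3.1** *A* criterion *$c$ assigns a natural number to each legal transition. For a secure plan $P$, let $c^+(P)$ and $c^-(P)$ be the largest and the smallest sum of $c$ along a trajectory of $P$. The functions $c^+$ and $c^-$ are called* measures.

Plan length is a measure. The static action costs of $\mathcal K^c$ are criteria that depend only on $A$. Costs that vary periodically with time, such as weekday tariffs, become criteria once a cyclic counter is added to the state.

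### 3.2 Matrix Representation

A *min-plus matrix* has entries in $[0,\infty]$, and such matrices are multiplied by $(MN)(p,q)=\min_r(M(p,r)+N(r,q))$. A *max-plus matrix* has entries in $\{-\infty\}\cup[0,\infty)$, and the product uses $\max$. Thus all finite entries are nonnegative. The *support* of a matrix is the set of positions of its finite entries. An assignment of matrices to letters extends to words by multiplication.

Add a non-goal state $\bot$ to $S$. Under $A$, it is reached at cost 0 from itself and from every state that has no legal transition under $A$. A criterion $c$ then gives min-plus matrices $\mu_c(A)$ and max-plus matrices $\nu_c(A)$ whose finite entries are the transition costs.

For $S_0\ne\emptyset$, a plan $P$ is secure iff all finite entries of $\mu_c(P)$ in the rows $S_0$ lie in goal columns. In that case $c^-(P)$ is the least entry of these rows, and $c^+(P)$ is the greatest entry of the same rows of $\nu_c(P)$.

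Several criteria are combined by block-diagonal sums. A further block with finite entries 0 can simulate a finite automaton. The support then also determines membership in a given regular set of plans.

### 3.3 Solving the Defective Die Problem

Suppose a plan makes $r$ changes and stamps $n_0,\dots,n_r$ times with the successive dies. Put $M=\max_i n_i$. Its worst-case cost is $r+M$, and its guaranteed yield is $\sum_i n_i-M\le rM$. For integers $B\ge2$, the answer is therefore $\lfloor B^2/4\rfloor$. It is attained by

$$(\mathtt{stamp}^M\ \mathtt{change})^r\ \mathtt{stamp}^M,\qquad r=\lfloor B/2\rfloor,\quad M=\lceil B/2\rceil .$$

Optimal plans grow without bound, but they share a short description, and their value follows a power law. We shall see that, up to a small error, neither feature is special to this example.

## 4. Loop Programs

### 4.1 Problem Setting

**Definition 4.1** *A* loop program *is an expression built from letters by concatenation and by powers $(\cdot)^N$ with integers $N\ge1$. Its* size *is the number of letter occurrences in the expression. The* loop size *of a word is the least size of a program denoting it.*

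The program above has size 3. Directly nested powers can be merged, so we assume that a program of size $K$ has $K-1$ concatenations and at most $2K-1$ powers.

We write $a\approx_\varepsilon b$ if $a,b$ are finite and $e^{-\varepsilon}b\le a\le e^\varepsilon b$, or if they are the same infinite value. For matrices the relation is meant entrywise. Throughout, $\varepsilon\in(0,1]$ is rational. Since finite entries are nonnegative,

$$M\approx_\varepsilon M'\ \text{ and }\ N\approx_\varepsilon N'\quad\text{imply}\quad MN\approx_\varepsilon M'N'. \tag{1}$$

### 4.2 Results

**Theorem 4.2 (Approximate Parikh theorem)** *There is a computable function $K(n,\varepsilon)$ with the following property. Let $\mu$ and $\nu$ assign nonnegative $n\times n$ min-plus and max-plus matrices, respectively, to the letters of any alphabet. For every nonempty word $w$ there is a word $w'$ of loop size at most $K(n,\varepsilon)$ such that*

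$$\mu(w')\approx_\varepsilon\mu(w)\qquad\text{and}\qquad\nu(w')\approx_\varepsilon\nu(w).$$

The proof is in Appendix A. The error is relative to each entry separately, however small that entry is compared with the others or with $|w|$. By Section 3.2, we obtain the following.

**Corollary 4.3 (Normal form for secure plans)** *Given $k$ criteria, for every secure plan $P$ there is a secure plan $P'$ of loop size at most $K(k(|S|+1),\varepsilon)$ such that $f(P')\approx_\varepsilon f(P)$ for all $2k$ associated measures $f$.*

The language $\mathcal K^c$ also lets costs grow with `time`. A *polynomial criterion* assigns to each transition a polynomial with coefficients in $\mathbb N$, which is evaluated at the number of the current step. Its two measures are defined as before.

**Theorem 4.4 (Costs that grow with time)** *Fix a domain, finitely many polynomial criteria, and $\varepsilon$. For every secure plan of length $l\ge2$ there is a secure plan of loop size $O(\log l)$ whose measures agree with it up to $\approx_\varepsilon$. For some fixed domain and criteria of degree at most 1, loop size $\Omega(\log l)$ is necessary for infinitely many $l$, even if a factor 2 is tolerated.*

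The proof is in Appendix B.

## 5. Applications

In this section, all criteria are as in Definition 3.1.

### 5.1 Computing All Trade-Offs

Let $f_1,\dots,f_k$ be measures, and write $\hat f=\max(1,f)$. The *profile* of a secure plan $P$ is the vector $(\ln\hat f_1(P),\dots,\ln\hat f_k(P))$. Let $L$ be the set of all secure plans, or its intersection with a given regular set.

**Theorem 5.1 (Polyhedral approximation)** *Given $\varepsilon$, one can compute a finite union $\Pi_\varepsilon\subseteq\mathbb R^k$ of closed rational polyhedra such that, in the maximum norm,*

*(i) the profile of every plan in $L$ is within $\varepsilon$ of a point of $\Pi_\varepsilon$, and*

*(ii) every point of $\Pi_\varepsilon$ is within $\varepsilon$ of the profile of a plan in $L$.*

The proof is in Appendix B. The polyhedra may be unbounded, so one computation covers all plan lengths and budgets.

**Corollary 5.2** *Let $L\neq\emptyset$, and let $a_1,\dots,a_k$ be rationals of any sign. One can decide whether $\sup_{P\in L}\prod_i\hat f_i(P)^{a_i}$ is finite, and if so compute it to any relative precision.*

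*Proof.* Its logarithm is within $\varepsilon\sum_i|a_i|$ of the supremum of $\sum_i a_i\xi_i$ over $\xi\in\Pi_\varepsilon$. The latter is found by linear programming. □

This covers guaranteed yield per unit of worst-case cost. It also covers $\hat c^+/\hat c^-$, which measures the ambiguity of costs noted by Eiter et al. (2003).

### 5.2 Planning under a Budget

For measures $f$ and $g$, let
$$y(B)=\sup\{f(P): P\text{ is secure and }g(P)\le B\}.$$

**Theorem 5.3 (Power law for budgets)** *If a secure plan exists, then exactly one of the following holds:*

*(i) $y(B)=\infty$ for all large $B$;*

*(ii) $y$ is eventually a finite constant;*

*(iii) $y(B)/B^\rho\to C$ for a rational $\rho>0$ and a real $C>0$.*

*One can determine the case, compute $\rho$, and compute $C$ to any precision.*

*Proof.* Take $\Pi_\varepsilon$ for $(f,g)$, and put $\varphi(b)=\sup\{\xi_1:\xi\in\Pi_\varepsilon,\ \xi_2\le b\}$. For large $b$,
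$$\varphi(b-\varepsilon)-\varepsilon\ \le\ \ln\hat y(e^b)\ \le\ \varphi(b+\varepsilon)+\varepsilon .$$
By linear quantifier elimination, $\varphi$ is eventually either $\infty$ or an affine function $\rho b+\beta_\varepsilon$ with rational coefficients, and this description is computable. The first alternative gives (i).

In the second, the inequalities show that $\rho\ge0$ and that $\rho$ does not depend on $\varepsilon$. If $\rho=0$, then $y$ is bounded, monotone and integer-valued, which gives (ii). Otherwise, both the upper and the lower limit of $\ln y(e^b)-\rho b$ lie within $(1+\rho)\varepsilon$ of $\beta_\varepsilon$. Since $\varepsilon$ is arbitrary, they coincide, and the numbers $\beta_\varepsilon$ approximate their common value. □

### 5.3 Cheapest Plans with Given Plan Length

For a measure $g$, let $g^*(l)$ be its minimum over the secure plans of length exactly $l$. This extends the secure cost of a $\mathcal K^c$ planning problem.

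**Theorem 5.4 (Power law for plan lengths)** *There is a computable period $p$ such that, on each residue class of $l$ modulo $p$, exactly one of the following holds:*

*(i) for all large $l$, no secure plan of length $l$ exists;*

*(ii) $g^*(l)$ is defined for all large $l$ and is bounded;*

*(iii) $g^*(l)/l^\rho\to C$ for a rational $\rho\in(0,1]$ and a real $C>0$.*

*For each class, one can determine the case, compute $\rho$, and compute $C$ to any precision.*

The proof, given in Appendix B, stretches a loop program to a prescribed length.

### 5.4 Exact Questions

The tolerance in these algorithms cannot simply be dropped. The next statement transfers a known undecidability result to planning.

**Proposition 5.5** *It is undecidable whether some secure plan satisfies $c^+(P)<|P|$, even if $c$ takes values in $\{0,1,2\}$.*

*Proof.* Consider max-plus automata with weights in $\{-1,0,1\}$ and all states initial and final. It is undecidable whether the value $F(w)$ of such an automaton is nonnegative on all nonempty words (Daviaud, Guillon, & Merlet, 2017, Theorem 2).

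Add 1 to all weights. Add a sink, reachable from every state, including itself, under every letter at cost 0. Encode this system in $\mathcal K$ with one fluent per state, exactly one action per step, and an empty goal. Successors are chosen by default negation as in Section 2. Every word is then secure, and
$$c^+(w)-|w|=\max_{w=xz}\,(F(x)-|z|),$$
where $F$ is 0 on the empty word.

If $F\ge0$, this difference is nonnegative. If $F(v)<0$, subadditivity of $F$ bounds it by $|v|+1-N$ for $w=v^N$. This is negative for large $N$. □

## 6. Related Work

State-dependent action costs have been studied in classical planning; see Speck (2022). There each plan has a single trajectory. Levesque (2005) uses loops to solve families of planning problems, whereas our loops have fixed counts and describe single plans.

The closest results concern weighted automata. Exact comparison of min-plus or max-plus automata is undecidable (Krob, 1994). Colcombet and Daviaud (2016) compare two nonnegative min-plus automata up to a factor $1+\varepsilon$. Colcombet, Daviaud, and Zuleger (2014) show that the longest word of max-plus value at most $B$, when it exists, has length $\Theta(B^\rho)$ for a computable rational $\rho$. Daviaud, Purser, and Tcheng (2023) decide whether one nonnegative max-plus automaton is big-O of another, and prove this problem PSPACE-complete. Problem 1 is a variant of their running example.

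Our proofs use only the matrices. Hence Theorems 5.1, 5.3 and 5.4 apply to any mixture of min-plus and max-plus automata over $\mathbb N$, on a regular set where their values are finite. They describe the joint values of any number of automata. They also sharpen $\Theta(B^\rho)$ to an asymptotic equivalence with a computable constant. We do not match the complexity bounds known for the special cases.

Several tools are borrowed. The decomposition of walks is the one familiar from Parikh's theorem (1966), and Lemma B.1 is a standard cycle-exchange argument. We use Simon's factorization forests (1990), which Colcombet and Daviaud already applied to approximate sets of matrix products. To our knowledge, the normal form is new. Its main ingredients are the induction in Lemma A.4 and the reduction from max-plus to min-plus bounds in Lemma A.6.

## 7. Conclusion and Outlook

With nonnegative fluent-dependent costs that are at most periodic in time, loop programs of bounded size realize every trade-off among secure plans up to a prescribed relative error. This makes approximate optimization possible without a bound on the plan length.

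Three issues remain open here. The true growth of $K(n,\varepsilon)$ determines whether searching for loop programs with an answer set solver can be practical. We have not extended Section 5 to polynomial criteria, where Theorem 4.4 rules out a bounded normal form. Finally, production and consumption are separate criteria in our treatment. The proofs do not cover their difference along a trajectory.

## Appendix A. Proof of Theorem 4.2

We treat, in turn, additive weights, single moving values, several moving values, min-plus products, and max-plus products. We write $z^+=\max(z,0)$ for real $z$.

A quantity is *bounded* if it is at most a computable function of $\varepsilon$ and of the numbers of colors, weights, tracks, gauges and states involved. Bounds never depend on word lengths or numerical data. We often use $1-\varepsilon/2\ge e^{-\varepsilon}$.

### A.1 Instances and Substitutes

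An *instance* has times $0,\dots,m$ with $m\ge1$, a coloring $\chi$ of the times, and finitely many *weights*. A weight assigns a nonnegative real to each *step* $j\in\{1,\dots,m\}$ and is extended additively to words of steps.

View step $j$ as an edge from $\chi(j-1)$ to $\chi(j)$. A *substitute* is a nonempty word $u$ of steps that forms a walk from $\chi(0)$ to $\chi(m)$. It is *$\varepsilon$-accurate* if $\omega(u)\approx_\varepsilon\omega(1\cdots m)$ for every weight $\omega$. Refining the coloring or adding weights only strengthens these requirements.

Cut times $0=t_0<\dots<t_r=m$ divide an instance into *pieces*, each of which is an instance. The *quotient* has the cut times as its times and the pieces as its steps, with inherited colors and summed weights. In a substitute for the quotient, we may replace each piece by a substitute for that piece. The result is a substitute for the whole instance. In this *composition*, accuracy errors add and bounds on loop sizes multiply.

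**Lemma A.1** *The edges of a walk on $n$ vertices, counted with multiplicity, can be divided into closed walks of length at most $n$ and one walk of length at most $n^2$. The latter has the same endpoints and visits the same vertices as the original.*

*Proof.* Cut the walk at the first visit to each vertex, giving at most $n$ segments. From each segment, repeatedly remove a shortest closed subwalk. Fewer than $n$ edges remain in each. □

**Lemma A.2** *Every instance has an $\varepsilon$-accurate substitute of bounded loop size.*

*Proof.* Weights of total 0 can be ignored. Scale the others to total 1, and let $k\ge1$ bound their number. Keep step 1, and apply Lemma A.1 to the remaining walk.

Put $\eta=\varepsilon/(2k)$. At most $k/\eta$ of the closed walks have some weight above $\eta$; keep these. By Carathéodory's theorem for cones, the total weight vector of the others is a nonnegative combination of at most $k$ of their weight vectors. Round its coefficients down. This loses at most $k\eta=\varepsilon/2$ of each weight.

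Insert the kept walks, and the selected walks with these multiplicities, into the short walk at visits to their base vertices. □

### A.2 Tracks

A *track* is a sequence $v_0,\dots,v_m\in[0,1]$. Its *rise* is the weight $j\mapsto(v_j-v_{j-1})^+$. A substitute is *$\varepsilon$-safe* for $v$ if every nonempty factor $z$, with first step $j$ and last step $j'$, satisfies
$$\operatorname{rise}(z)\ge v_{j'}-v_{j-1}-\varepsilon .$$

**Lemma A.3** *An instance with $d$ tracks has an $\varepsilon$-accurate substitute of bounded loop size that is $\varepsilon$-safe for all of them.*

*Proof.* We use induction on $d$. Lemma A.2 covers $d=0$.

*Case 1: some track $v$ has total rise at most 3.* Its total variation is then at most 7. Put $\delta=\varepsilon/3$. Cut greedily into pieces that are single steps or have $v$-variation at most $\delta$. Two consecutive pieces together have variation above $\delta$, so there are at most $F=\lceil14/\delta\rceil+1$ pieces.

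Put $\eta=\varepsilon/(3F)$. Record in the colors the value of every track, rounded down to a multiple of $\eta$. Add the rise of $v$ as a weight. Apply the induction hypothesis to each piece, with the other $d-1$ tracks and precision $\eta$, and concatenate the results.

For the other tracks, a factor splits into at most $F$ parts. Each part and each seam causes an error of at most $\eta$, so the total is at most $2F\eta\le\varepsilon$.

For $v$, a factor within one piece's substitute is safe, because that piece is a single step or has variation at most $\delta$. Otherwise, let the factor begin with step $j$ in a piece ending at time $s$, and end with step $j'$ in a piece beginning at time $t\ge s$. For the same reason, its first part has rise at least $v_s-v_{j-1}-\delta$, and its last part at least $v_{j'}-v_t-\delta$. By accuracy, the middle has rise at least $e^{-\eta}(v_t-v_s)^+\ge v_t-v_s-\eta$. The total error is at most $2\delta+\eta\le\varepsilon$.

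*Case 2: the general case.* Put $\eta=\varepsilon/3$. Record the rounded tracks as before, and add all rises as weights. Cut greedily, ending a piece as soon as every track has rise at least 2 in it. Call such pieces *complete*; an incomplete piece may remain at the end.

In every piece some track has rise at most 3, so Case 1 applies with precision $\eta$. Apply Lemma A.2, with precision $\eta$, to the quotient formed by the complete pieces, if there are any. Compose, and append the substitute for the incomplete piece. The result is $2\eta$-accurate.

In the substitute for a complete piece, every track has rise at least $2e^{-\eta}>1$. A factor containing such a substitute is therefore safe. Any other factor meets at most two consecutive substitutes and has error at most $3\eta$. □

### A.3 Gauges

Let $Q$ be a finite set of states. A *gauge* is a sequence $x_0,\dots,x_m\in[0,1]^Q$ with $x_0,x_m\in\{0,1\}^Q$. It assigns to step $j$ the min-plus matrix
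$$[x](j)(p,q)=(x_j(q)-x_{j-1}(p))^+ .$$
We use this notation also for sequences without the condition on $x_0,x_m$. A substitute $u$ *$\varepsilon$-respects* $x$ if
$$[x](u)(p,q)\ge e^{-\varepsilon}(x_m(q)-x_0(p))^+\qquad\text{for all }p,q.$$

For an interval $J=[a,b]$ with $a<b$, let $x^J$ arise from $x$ by truncating all values to $J$ and rescaling $J$ to $[0,1]$. For any family of intervals with disjoint interiors,
$$[x](u)(p,q)\ \ge\ \sum_J|J|\,[x^J](u)(p,q). \tag{2}$$
Indeed, this holds for each step and hence along each path, and a minimum of sums is at least the sum of the minima.

**Lemma A.4** *An instance with $d$ gauges has an $\varepsilon$-accurate substitute of bounded loop size that $\varepsilon$-respects all of them.*

*Proof.* Let $I_t(x)=\{x_t(q):q\in Q\}\cap(0,1)$ be the set of *inner values*. The *disorder* at time $t$ is $\sum_x(|I_t(x)|-1)^+$, summed over the gauges. It is at most $d|Q|$. We use induction on an upper bound $\kappa$ for the disorder at all times, with all other parameters arbitrary.

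*Base case: $\kappa=0$.* For each gauge, let $v_t$ be its unique inner value, or 0 if there is none. Put $\eta=\varepsilon/6$. Record in the colors $\lfloor v_t/\eta\rfloor$ and the *type* of each state, that is, whether its value is 0, inner, or 1. Let $u$ be given by Lemma A.3 for these tracks with precision $\eta$.

Consider a path of states along $u$, from $p$ with $x_0(p)=0$ to $q$ with $x_m(q)=1$. Types agree at the seams between steps. So the path has a stretch from type 0 to type 1 with only inner states in between. If this stretch is one step, it costs 1. Otherwise write it as $jzj'$, with $z$ possibly empty. It costs
$$v_j+\operatorname{rise}(z)+1-v_{j'-1}\ \ge\ 1-3\eta\ \ge\ e^{-\varepsilon},$$
by safety and the agreement of colors at the seams.

*Induction step: $\kappa\ge1$.* We cut at times where the inner values can be merged at little loss. The quotient will have disorder 0, and the pieces will be described by gauges of smaller disorder. Put $\eta=\varepsilon/3$ and $\delta=1/D$, where $D=\lceil12/\varepsilon\rceil$.

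*Choosing the cuts.* For a gauge $x$, let $y_t$ arise from $x_t$ by raising all inner values to $\max I_t(x)$. Let $W_t$ consist of 0, 1 and, if it exists, $\max I_t(x)$.

Call $t>s$ *calm after $s$* if every gauge with $I_t(x)\neq\emptyset$ satisfies
$$\max I_t(x)-\min I_t(x)\le\delta\,(\max I_t(x)-a'), \tag{3}$$
where $a'$ is the largest element of $W_s$ strictly below $\max I_t(x)$. Starting from 0, always cut at the first time that is calm after the previous cut. Time $m$ is calm after every earlier time. On the quotient, the sequences $y$ are gauges of disorder 0, with $y_0=x_0$ and $y_m=x_m$.

*Gauges for a piece.* Consider the piece from $s$ to $t$ and a gauge $x$. The points of $W_s\cup W_t$ divide $[0,1]$ into at most three intervals. Divide each such interval $[a,b]$ into $D^2$ equal cells, and discard the first $D$ and the last $D$. The kept cells have length $\delta^2(b-a)$ and cover $[a+\delta(b-a),\,b-\delta(b-a)]$.

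On the piece, put $z_s=y_s$, and $z_\tau=x_\tau$ for $s<\tau\le t$. For each kept cell $J$, we have $z_s^J=y_s^J\in\{0,1\}^Q$. By (3), all inner values at time $t$ lie in the discarded part immediately below $\max I_t(x)$, endpoints included. Hence $z^J_t=y^J_t\in\{0,1\}^Q$. Thus the sequences $z^J$ are gauges for the piece, and there are at most $3dD^2$ of them in total.

*Their disorder is at most $\kappa-1$.* At times $s$ and $t$ it is 0. Let $s<\tau<t$. Distributing the inner values of a gauge among cells cannot increase its contribution to the disorder.

Since $\tau$ is not calm after $s$, some gauge violates (3) at $\tau$. It has at least two inner values. Suppose they all lay in the interior of one kept cell of $[a,b]$. Then the element $a'$ in (3) would satisfy $a'\le a$, and
$$\max I_\tau(x)-\min I_\tau(x)>\delta(\max I_\tau(x)-a)>\delta^2(b-a).$$
This exceeds the length of the cell, a contradiction. So these values occupy several cells, or one of them is interior to no kept cell. In both cases the contribution of this gauge drops by at least 1.

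*Composition.* By the induction hypothesis, the piece has an $\eta$-accurate substitute $u$ of bounded loop size that $\eta$-respects all $z^J$. Since $z_s\ge x_s$, we have $[x](u)\ge[z](u)$. Now (2) gives
$$[x](u)(p,q)\ \ge\ e^{-\eta}\sum_J|J|\,(y^J_t(q)-y^J_s(p))^+\ =\ e^{-\eta}(1-2\delta)\,(y_t(q)-y_s(p))^+ .$$
The equality holds because $y_s(p)$ and $y_t(q)$ belong to $W_s\cup W_t$.

Apply the base case to the quotient and its gauges $y$, with precision $\eta$, and compose. The result is $2\eta$-accurate. It respects every $x$ with factor $e^{-2\eta}(1-2\delta)\ge e^{-\varepsilon}$. □

### A.4 Matrix Products

Suppose the steps carry matrices, and fix a path of states along $1\cdots m$ with finite weight $R$. To *record* the path means to add its states to the colors and its step costs as a weight. Every $\varepsilon$-accurate substitute then carries a path with the same endpoints and weight $\approx_\varepsilon R$.

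**Lemma A.5** *If the steps carry min-plus matrices $M(j)$, there is an $\varepsilon$-accurate substitute $u$ of bounded loop size with $M(u)\approx_\varepsilon M(1\cdots m)$.*

*Proof.* Add the support of $M(1\cdots t)$ to the color of $t$, taking the identity matrix for $t=0$. By induction along a substitute, its product then has the same support as $M(1\cdots m)$. Record an optimal path for each finite entry. This secures all upper bounds.

For each entry $R=M(1\cdots m)(p,q)$ with $0<R<\infty$, define
$$x_t(r)=\min\{1,\ M(1\cdots t)(p,r)/R\},$$
except that $x_m(r)=0$ for $r\ne q$. This is a gauge with $x_0(p)=0$ and $x_m(q)=1$. The triangle inequality gives $M(j)\ge R\cdot[x](j)$ entrywise. The substitute from Lemma A.4 therefore satisfies $M(u)(p,q)\ge e^{-\varepsilon}R$. □

**Lemma A.6** *Let the letters $1,\dots,m$, where $m\ge3$, carry $n\times n$ min-plus matrices $\mu(j)$ and max-plus matrices $\nu(j)$. Suppose all $\nu(j)$ have the same support $E$, and $E\circ E=E$. Then some word of bounded loop size has both products $\approx_\varepsilon$ those of $1\cdots m$.*

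*Proof.* We replace the middle $v=2\cdots(m-1)$ by a substitute $u$. Every nonempty $\nu$-product has support $E$, and $E$ is transitive.

Fix $(p,q)\in E$. Put $R=\nu(1\cdots m)(p,q)$ and $Z=\{r: pEr,\ rEq\}$. All intermediate states of paths from $p$ to $q$ lie in $Z$. For $r,r'\in Z$ with $rEr'$ and every middle step $j$, we have $\nu(j)(r,r')\le R$, because this transition extends to a path from $p$ to $q$.

Let $\tau(j)$ be the sum of $\nu(j)(r,r')$ over all $r,r'\in Z$ with $rEr'$ and $r'Er$. For any such pair, one path from $p$ to $q$ can use $r\to r'$ at all even middle steps, returning at the odd ones. Another can use it at all odd middle steps. Hence $\tau(v)\le2n^2R$.

For $r\in Z$, let $h(r)$ count the states $z\in Z$ with $zEr$ but not $rEz$. If $rEr'$, then $h(r)=h(r')$ when also $r'Er$, and $h(r)<h(r')$ otherwise. Consequently
$$\lambda(j)(r,r')=\tau(j)+R\,(h(r')-h(r))-\nu(j)(r,r')\ \ge\ 0\qquad(rEr').$$
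With all other entries $\infty$, this defines min-plus matrices on $Z$. The terms in $h$ telescope, so every nonempty word $u$ of middle steps satisfies
$$\lambda(u)(r,r')=\tau(u)+R\,(h(r')-h(r))-\nu(u)(r,r')\qquad(rEr'). \tag{4}$$
In particular, $\lambda(v)(r,r')\le(2n^2+n)R$.

Put $\eta=\varepsilon/(10n^2)$. Apply Lemma A.5 with precision $\eta$ to the middle steps, using the block-diagonal sum of $\mu$ and the matrices $\lambda$ for all $(p,q)\in E$. Include all weights $\tau$, and record an optimal path for each finite entry of $\nu(v)$.

We obtain $\mu(u)\approx_\eta\mu(v)$ and $\nu(u)\ge e^{-\eta}\nu(v)$. By (4), for $r,r'\in Z$ with $rEr'$,
$$\nu(u)(r,r')-\nu(v)(r,r')\le(e^\eta-1)\bigl(\tau(v)+\lambda(v)(r,r')\bigr)\le\varepsilon R .$$
Thus $\nu(1\,u\,m)(p,q)\le(1+\varepsilon)R$ for each $(p,q)\in E$, and $1\,u\,m$ is the required word. □

**Proof of Theorem 4.2:** Simon's theorem (1990) states the following. Given a morphism from nonempty words to a finite semigroup $T$, every word has a factorization tree of height at most $9|T|$ whose leaves are letters. At each node with three or more children, all children have the same idempotent image.

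Apply this to the support of $\nu$, so that the height is at most $H=9\cdot2^{n^2}$. Put $\eta=\varepsilon/H$, and let $K_0\ge2$ be the bound of Lemma A.6 for precision $\eta$.

We claim that a node of height at most $i$ has a replacement of loop size at most $K_0^i$ with error $i\eta$. Leaves are kept. At a binary node, concatenate the replacements and use (1). At any other node, apply Lemma A.6 with the children as letters, then insert their replacements and use (1). Hence $K(n,\varepsilon)=K_0^H$ suffices. □

## Appendix B. Remaining Proofs

**Proof of Theorem 4.4:** *Upper bound.* Let $d$ bound the degrees, and put $\eta=\varepsilon/(3d+1)$. Divide the steps $t=1,\dots,l$ into $O(\log l)$ phases on which $\lfloor(\ln t)/\eta\rfloor$ is constant.

In a phase beginning with step $T$, evaluate all polynomials at $T$. Apply Theorem 4.2 with precision $\eta$ to the resulting matrices, together with a block for length. Its size bound does not depend on $T$. Concatenate the replacements. Supports are preserved, so the new plan is secure.

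The old step numbers of the phase lie in $[T,e^\eta T]$, and the new ones lie in $[e^{-\eta}T,e^{2\eta}T]$. By (1), the total error is at most $d\eta+\eta+2d\eta=\varepsilon$.

*Lower bound.* Extend the domain of Problem 1 by an action `finish`, which alone achieves the goal and after which no transition is legal. The `change` actions divide the preceding steps into *blocks*, consisting of stamps and void steps. Use three criteria, with all unspecified costs 0:

- $c_1$ charges `time` for stamping while `bad` holds.
- $c_2$ charges 1 for a stamp or void step while `bad` holds, and `time` for finishing while `pending` holds.
- $c_3$ charges 1 for every stamp.

Thus $c_1^+$ is the largest sum of stamping times within a block, and $c_2^-$ is the least block length.

Take the plan with $R$ blocks of length $R$, where block $j$ has $\lfloor R/j\rfloor$ stamps. It has length $R^2+R$, satisfies $c_1^+\le2R^2$ and $c_2^-=R$, and has at least $R\ln R-R$ stamps.

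Consider a secure plan matching it within a factor 2. If its $j$th block has $k\ge1$ stamps, then $k(j-1)R/2\le4R^2$ and $k^2/2\le4R^2$. So the blocks with exactly $k$ stamps together contain at most $k+8R\le11R$ stamps.

A program of size $K$ produces at most $3K$ distinct blocks. Indeed, each concatenation or power creates at most one new block between two changes, and there are two outer blocks. Hence $33KR\ge(R\ln R-R)/2$, so $K=\Omega(\log R)$. □

For a matrix $M$ and a walk $\sigma$ in its support, let $M\langle\sigma\rangle$ be the sum of the entries along $\sigma$.

**Lemma B.1** *Let $M$ be an $n\times n$ min-plus (max-plus) matrix, and let $N\ge2n^2$. Then $M^N(p,q)$ is the minimum (maximum) of*
$$M\langle\sigma\rangle+\frac{N-|\sigma|}{|\gamma|}\,M\langle\gamma\rangle .$$
*Here $\sigma$ ranges over walks from $p$ to $q$ of length at most $2n^2$, and $\gamma$ over closed walks that meet $\sigma$ and whose length lies in $\{1,\dots,n\}$ and divides $N-|\sigma|$.*

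*Proof.* Each such pair describes a walk of length $N$. Conversely, decompose an optimal walk by Lemma A.1, and let $\gamma$ be one of its closed walks with the best mean weight. Among any $|\gamma|$ other closed walks, some nonempty subfamily has total length divisible by $|\gamma|$. Replacing it by copies of $\gamma$ does not worsen the weight. Repeat until fewer than $n$ others remain, and insert these into the short walk to obtain $\sigma$. □

**Proof of Theorem 5.1:** Let $n$ be the dimension of the matrices for the criteria and for $L$. Put $\eta=\varepsilon/3$. By Theorem 4.2, restricting $L$ to plans of loop size at most $K(n,\eta)$ causes an error of at most $\eta$.

*Polynomials.* Up to the values of their exponents, there are finitely many such programs. Write each exponent either as a constant below $2n^2$, or as $N_0+n!\,z$, with a constant $2n^2\le N_0<2n^2+n!$ and a new variable $z\in\mathbb N$. This gives finitely many *templates*.

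By Lemma B.1 and induction on the program, the support of a template does not depend on its variables. Moreover, each finite entry is a computable minimum (for $\mu$) or maximum (for $\nu$) of finitely many polynomials with coefficients in $\mathbb N$. Keep the templates whose plans belong to $L$. On each of them, every $f_i$ is such a minimum or maximum.

*Real variables.* Let $\Delta$ bound the total degrees. Choose an integer $\zeta\ge1$ with $\Delta e^{-\zeta}\le\eta$. Split into further templates so that each variable is either replaced by a constant below $e^\zeta$ or restricted to integers above $e^\zeta$. Replacing zero polynomials by 1 now turns $f_i$ into $\hat f_i$.

Let the remaining variables range over all reals $z=e^\theta$ with $\theta\ge\zeta$. Rounding $z$ up changes $\ln z$ by at most $e^{-\zeta}$. Rounding all variables therefore changes the logarithm of each polynomial by at most $\eta$.

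*Linearization.* Write a polynomial as a sum of $T$ monomials with coefficient 1, allowing repetitions. Its logarithm is
$$\ln\sum_{i=1}^Te^{a_i(\theta)}=\max_\pi\Bigl(\sum_i\pi_ia_i(\theta)-\sum_i\pi_i\ln\pi_i\Bigr),$$
where the $a_i$ are integer linear forms and $\pi$ ranges over probability vectors.

Restrict the coordinates of $\pi$ to multiples of $1/N$. Any $\pi$ can be rounded to this grid by moving mass only to an index with largest $a_i(\theta)$. This does not lower the linear term. For a computable large $N$, it changes the entropy term by at most $\eta/2$. Replace the finitely many entropies by rationals within $\eta/2$.

On each template, the profile is now uniformly within $\eta$ of a continuous, rational, piecewise affine map on the orthant $\theta\ge\zeta$. The image of this map is a computable finite union of closed rational polyhedra. Let $\Pi_\varepsilon$ be the union of these images. The three errors sum to at most $\varepsilon$. □

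**Lemma B.2** *Given $n$, $h$ and rationals $\varepsilon,\eta\in(0,1]$, one can compute positive integers $G,H$ with the following property. Let $\mu,\nu$ have dimension $n$, and let $w$ be denoted by a program of depth at most $h$. For every multiple $D$ of $G$ with $0\le D\le\varepsilon|w|-H$, some word of length $|w|+D$ has both products $\approx_{\varepsilon+\eta}$ those of $w$.*

*Proof.* For $h=0$, take $G=1$ and $H=2$, so that the claim is vacuous. For $h>0$, let $G_0,H_0$ belong to $(h-1,\varepsilon,\eta)$, and let $G_1,H_1$ belong to $(h-1,\eta/4,\eta/4)$. Choose an integer $Z>2n^2$ with
$$Z\ge 8\,n!\,G_1/\eta\qquad\text{and}\qquad \varepsilon Z/(Z-2n^2)\le\varepsilon+\eta/2 .$$
Put $V=\lceil8(G_1+H_1)/\eta\rceil$, $G=n!\,G_0G_1V!$ and $H=Z(G_0+H_0)$.

Suppose $w$ is a concatenation of at most $Z$ words of depth at most $h-1$. Each factor $v$ can be lengthened by any multiple of $G_0$ from 0 up to a multiple that is at least $\varepsilon|v|-H_0-G_0$. Distribute $D$ among the factors and use (1).

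Otherwise $w=v^N$ with $N>Z$. Write $D=n!\,G_1|v|\,z+D'$ with $0\le D'<n!\,G_1|v|$. Increase $N$ by $n!\,G_1z\le\varepsilon N$. By Lemma B.1, this causes an error of at most $\varepsilon+\eta/2$.

If $|v|\le V$, then $D'=0$. If $|v|>V$, each copy of $v$ can absorb at least $\eta|v|/8$ further letters, in multiples of $G_1$, with error $\eta/2$. The $N>Z$ copies therefore absorb $D'$, which is a multiple of $G_1$. Again (1) applies. □

**Proof of Theorem 5.4:** Let $U=2^{(|S|+1)^2}$, which bounds the number of supports of the domain's matrices, and put $p=U!$. Fix a residue class, and let $L$ be the regular set of secure plans with length in this class. Whether $L$ is finite is decidable, and if it is, we have case (i).

Assume $L$ is infinite and $\varepsilon\le1/100$. Take $\Pi_\varepsilon$ for $L$ and the measures length and $g$, and put
$$\psi(b)=\min\{\xi_2:\xi\in\Pi_\varepsilon,\ |\xi_1-b|\le\varepsilon\}.$$
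The first projection of $\Pi_\varepsilon$ contains a half-line, and $\xi_2\ge-\varepsilon$ on $\Pi_\varepsilon$. So for large $b$ we have $\psi(b)=\rho b+\beta_\varepsilon$, with computable rationals $\rho\ge0$ and $\beta_\varepsilon$. Every $P\in L$ of large length $l$ satisfies
$$\ln\hat g(P)\ge\psi(\ln l)-\varepsilon. \tag{5}$$

For the converse, let $l$ be large and in the class, and put $b=\ln l-4\varepsilon$. Theorems 5.1 and 4.2 give a plan $P\in L$, of loop size bounded independently of $l$, with
$$e^{-7\varepsilon}l\le|P|\le e^{-\varepsilon}l\qquad\text{and}\qquad\ln\hat g(P)\le\psi(b)+2\varepsilon .$$
Thus $0<l-|P|\le8\varepsilon|P|$.

Take $G$ from Lemma B.2 with parameters $9\varepsilon$ and $\varepsilon$. Write $l-|P|=D+D_0$, where $pG$ divides $D$ and $0\le D_0<pG$. Then $p$ divides $D_0$. For large $l$, the lemma lengthens $P$ by $D$ with error $10\varepsilon$, preserving security.

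Among the first $U+1$ nonempty prefixes of the resulting plan, two, say $x$ and $xv$, have the same support. Since $|v|$ divides $p$, we can insert $D_0/|v|$ further copies of $v$. This replaces a prefix by another with the same support, and both have length bounded independently of $l$. It therefore preserves security and changes $g$ by $O(1)$. The plan now has length exactly $l$, so
$$g^*(l)\le e^{\psi(\ln l-4\varepsilon)+12\varepsilon}+O(1), \tag{6}$$
where the additive constant may depend on $\varepsilon$.

By (5) and (6), $\rho$ does not depend on $\varepsilon$. Also $\rho\le1$, since $g(P)=O(|P|)$. If $\rho=0$, we have case (ii). Otherwise the upper and lower limits of $\ln(g^*(l)/l^\rho)$ both lie in $[\beta_\varepsilon-\varepsilon,\ \beta_\varepsilon+12\varepsilon]$. Letting $\varepsilon\to0$ gives case (iii) and the approximations to $C$. □
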